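# Which Fails First, the Solver or the Grid? Online Power Flow up to Voltage Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online power flow solver performs a fixed number of Newton-type iterations per sample. We ask whether it fails before the grid does when the loads wander randomly up to voltage collapse. We assume that the high-voltage branch ends in nondegenerate folds, and that the grid parameters move by at most $\delta$ per sample, with a nondegenerate density in the direction of collapse. For small $\rho\gg\sqrt\delta$, we prove that the error of the single-iteration solver exceeds $\rho$ before the collapse with probability

$$q\,\exp\Big(-\frac{1+o(1)}{4\ln 2}\,\ln^2\frac{\rho^2}{\delta}\Big),$$

where $q$ is the probability of collapse. The constant is the same for all such grids, and $N$ full Newton iterations per sample divide it by $N$. Suppose further that the noise excites all parameters and, with probability bounded below, reaches a point where the solvable set is nonconvex. Then iterating until convergence returns the low-voltage solution with probability at least $c\delta^2$, whereas any fixed number of iterations loses the branch with superpolynomially small probability.

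**Index Terms.** Newton's method, online power flow solver, saddle-node bifurcation, small deviations, voltage collapse.

## I. Introduction

Real-time estimators and controllers need a power flow solution at every sample, and may lack the time to compute it exactly. Picallo, Liao-McPherson, Bolognani and Dörfler [1] use sensitivity conditioning [2] to replace the exact solution by one Newton-type iteration $F$ per sample. Their guarantee covers a refinement $F_N$ with sufficiently many substeps, on a compact set where the Jacobian is invertible. In their simulation, $F$ performs about as well as a solver that is run until convergence. Their load model, however, is a random walk, which need not stay where the Jacobian is well conditioned. This raises a question: if the loads wander all the way to voltage collapse, does the online solver fail first?

Tracking results for online Newton and prediction-correction methods [3]–[5] assume uniform regularity. For instance, [5, Lemma 3] limits the motion of the solution per sample to a multiple of the smallest singular value of the Jacobian. At distance $\varepsilon$ from collapse, this permits load variations $\delta=O(\varepsilon)$. The last samples before a collapse can violate such a condition with a probability that does not vanish with $\delta$.

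For a fixed equation, it is classical that Newton's method asymptotically halves the error along the null vector at a simple singular root [6], [7]. The enlarged convergence domains at nearly singular roots in [8] are the closest antecedent of our deterministic estimates. Static warm starts near collapse are studied in [9]. Path trackers avoid branch jumping by limiting the corrector iterations and adapting the parameter step [10], [11], but an online solver cannot choose that step. A continuous-time controller for tracking through folds is given in [12], and the probability of collapse itself is computed in [13]. We know of no earlier result on the probability that a Newton tracker fails under random parameters that reach a fold.

We make three contributions, for grids whose high-voltage branch ends in nondegenerate folds. First, we show that the solvers tolerate variations of order $\sqrt\varepsilon$ instead of $\varepsilon$. Second, for bounded random variations with a nondegenerate density, we determine the tail of the largest tracking error before collapse. Both leading terms of its logarithm are independent of the grid and of the noise law. Third, under an additional nonconvexity and excitation assumption, we prove that iterating until convergence is asymptotically less reliable than stopping after any fixed number of iterations. Tails of this form are familiar from Mahler's partition problem [14] and from small deviations of geometrically weighted sums [15]. The new step is to reduce the multidimensional solver to such a sum.

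Sections II and III introduce the model and the solvers. Section IV states the results, and Section V illustrates them on a two-bus system. All proofs are in the Appendix.

## II. Power System Model and Operation

### A. Power flow equations and voltage collapse

Let $x\in\mathbb R^{n_x}$ be the grid state, in polar or Cartesian coordinates. The parameter $p$ collects the time-varying injections and voltage set-points, and lies in a compact set $\mathcal P$. The power flow equations are

$$h(x,p)=0, \tag{1}$$

with $h$ smooth and $\mathbb R^{n_x}$-valued. The grid may be meshed, multiphase and unbalanced. A smooth function $m(p)$, the *margin*, measures the distance to collapse. We write $\mathcal S=\{p\in\mathcal P: m(p)\ge0\}$ and $\Sigma=\{p\in\mathcal P:m(p)=0\}$.

**Assumption 1.** There is a continuous *high-voltage solution* $\chi:\mathcal S\to\mathbb R^{n_x}$ of (1), with $\det\nabla_xh(\chi(p),p)>0$ where $m(p)>0$. For each $p\in\Sigma$:

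1. The point $(\chi(p),p)$ is a *fold*. That is, $\nabla_xh$ has corank one, and its left and right null vectors satisfy $v_l^T\nabla^2_{xx}h[v_r,v_r]\neq0$ and $v_l^T\nabla_ph\ne0$.
2. We have $\nabla m(p)\ne0$, and for $p'$ near $p$, (1) has a solution near $\chi(p)$ if and only if $m(p')\ge0$.

This is the standard saddle-node model of voltage collapse [16]. It excludes limit-induced and higher-order bifurcations. Near $\Sigma$ there is a second solution $\chi^-(p)$, with negative determinant, that merges with $\chi(p)$ at the fold. We call it the *low-voltage solution*.

### B. Random parameter variations

Fix $p_0\in\mathcal P$ with $m(p_0)>0$, and a constant $\nu\in(0,1)$. For each small $\delta>0$, let $(p_t)$ be a random sequence in $\mathcal P$ that starts at $p_0$. Define

$$\mu_t=m(p_t),\qquad \tau=\inf\{t:\mu_t\le0\},\qquad q=\mathbb P(\tau<\infty).$$

**Assumption 2.** We have $\|p_{t+1}-p_t\|\le\delta$. Whenever $t<\tau$ and $\mu_t\le\nu$, the law of $(\mu_{t+1}-\mu_t)/\delta$ given the past has a density that is at most $1/\nu$ everywhere and at least $\nu$ on $[-\nu,\nu]$.

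Away from the boundary of $\mathcal P$, this holds for a random walk whose scaled increments have a bounded density on the unit ball that is bounded below near the origin. Drift, feedback and any boundary rule that preserve the two density bounds are allowed.

## III. Online Power Flow Solvers

A *fixed-budget solver* is specified by a number of substeps $N$, a gain $\kappa\in(0,1]$ and a schedule $0=\sigma_0\le\dots\le\sigma_N=1$. Its waypoints are $\pi_{Nt+k}=p_t+\sigma_k(p_{t+1}-p_t)$. Starting from $x_0=\chi(p_0)$, it computes

$$x_{j+1}=x_j-\nabla_xh(w_j)^{-1}\big(\kappa\, h(w_j)+\nabla_ph(w_j)(\pi_{j+1}-\pi_j)\big), \tag{2}$$

where $w_j=(x_j,\pi_j)$, and it outputs $z_t=x_{Nt}$. The family contains the following solvers.

- The operator $F$ of [1] has $N=\kappa=1$.
- The operator $F_N$ of [1] has $\kappa=1/N$ and $\sigma_k=k/N$.
- Taking $\kappa=\sigma_1=1$ gives $N$ full Newton iterations per sample.

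The *converged solver* applies $F$ and then iterates Newton's method to its limit, if there is one. When only injections vary, it is the usual warm-started Newton–Raphson method.

The leading terms in our results depend on a fixed-budget solver only through

$$\theta=1-\frac\kappa2,\qquad \ell=2N\ln\frac1\theta,\qquad \Phi(L)=\frac{L^2+2L\ln L}{2\ell}. \tag{3}$$

The scalar equation $x^2=p$ explains why. There $F$ reads $z_{t+1}=(z_t+p_{t+1}/z_t)/2$. A large error requires a tiny $z_t$, but $z_t$ can at most halve per sample. One sample very close to collapse is therefore harmless. Failure needs a long run of geometrically decreasing positive margins.

## IV. Tracking and Reliability Analysis

### A. Deterministic tracking

**Proposition 1.** *Under Assumption 1, for each fixed-budget solver there are $c,C>0$ with the following property. Suppose that $p_t\in\mathcal P$, $m(p_t)\ge\varepsilon>0$ and $\|p_{t+1}-p_t\|\le\delta\le c\sqrt\varepsilon$ for all $t$. Then all Jacobians in (2) have positive determinant, and*

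$$\|z_t-\chi(p_t)\|\le C\delta/\sqrt\varepsilon\quad\text{for all }t.$$

*Under the same conditions, the converged solver returns $\chi(p_t)$.*

*Proof:* See Appendix B.

A single iteration thus tolerates load steps that are much larger than the remaining margin.

### B. Tracking error up to the collapse

Let $\mathcal E=\sup_{t<\tau}\|z_t-\chi(p_t)\|$, with $\mathcal E=\infty$ if one of these outputs is undefined.

**Theorem 1 (Tail of the tracking error).** *Under Assumptions 1 and 2, for each fixed-budget solver there are $\rho_0,L_0,C>0$, independent of $\delta$ and $\rho$, such that if $0<\rho\le\rho_0$ and $L=\ln(\rho^2/\delta)\ge L_0$, then*

$$q\,e^{-\Phi(L)-CL}\;\le\;\mathbb P(\mathcal E>\rho)\;\le\; q\,e^{-\Phi(L)+CL}.$$

*Proof:* See Appendix C.

Theorem 1 holds over an unlimited time horizon. It shows that $\mathcal E/\sqrt\delta$ has a tail of log-normal type. For fixed $\rho$, the ratio between the probabilities of solver failure and of collapse vanishes faster than any power of $\delta$. The grid and the noise law enter only the constants $\rho_0,L_0,C$. The table lists the coefficient of $L^2$, where larger means more reliable.

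| Solver | Coefficient $1/(2\ell)$ |
|---|---|
| $F$ | $1/(4\ln2)\approx0.361$ |
| $F_N$ | increases from $0.361$ to $1/2$ as $N\to\infty$ |
| $N$ full Newton iterations | $1/(4N\ln 2)$ |
| One substep with $\kappa=1/2$ | $1/(4\ln\frac43)\approx0.869$ |

**Remark 1.** One substep with half the gain has a larger coefficient than every $F_N$. Compared with $F$, the price is that residuals decay only linearly. Also, Algorithm 1 of [1] calls $F$ twice per sample. With constant inputs and zero drift, it has $N=2$, $\kappa=1$ and $\sigma_1=0$, so its coefficient is half that of $F$.

### C. Loss of the high-voltage branch

A fixed-budget solver *loses the branch* if, for some $t<\tau$, $z_t$ is undefined or $\det\nabla_xh(z_t,p_t)\le0$. Let $C_m\ge1$ be a Lipschitz constant of $m$ on $\mathcal P$, and let $T=\inf\{t:\mu_t\le C_m\delta\}$ be the first close approach to collapse.

**Assumption 3.** There is a point $p^*\in\Sigma$ in the interior of $\mathcal P$ such that:

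1. Some $v$ satisfies $\nabla m(p^*)^Tv=0$ and $v^T\nabla^2m(p^*)v>0$.
2. When $t<\tau$ and $p_t$ is in a fixed neighborhood of $p^*$, the law of $(p_{t+1}-p_t)/\delta$ given the past is at least $\nu$ times Lebesgue measure on the ball of radius $\nu$ about the origin.
3. For every neighborhood $\mathcal O$ of $p^*$, $\liminf_{\delta\to0}\mathbb P(T<\infty,\ p_T\in\mathcal O)>0$.

Item 1 says that $\mathcal S$ is nonconvex at $p^*$. This is common when the slack voltage varies. Consider a grid of PQ buses with slack magnitude $u$ and injections $d$, and let $p^*=(u,d)$. By homogeneity of the power flow equations, $m(\alpha u,\alpha^2d)=0$ for $\alpha$ near 1. Differentiating twice shows that $v=(u,2d)$ is tangent and that $v^T\nabla^2m\,v=-2d^T\nabla_dm$. This is positive whenever scaling up the injections reduces the margin to first order.

For a zero-mean random walk with nonsingular covariance, item 3 follows from Donsker's theorem if a path in the interior of $\mathcal S$ leads from $p_0$ to $p^*$.

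**Theorem 2 (Convergence is less reliable).** *Under Assumptions 1–3, the following hold as $\delta\to0$, with $L=\ln(1/\delta)$.*

1. *Each fixed-budget solver loses the branch with probability $e^{-\Phi(L)+O(L)}$.*
2. *The converged solver returns the low-voltage solution $\chi^-(p_t)$ at some $t<\tau$ with probability at least $c\delta^2$. It fails to return $\chi(p_t)$ at some $t<\tau$ with probability at most $C\delta$.*

*Proof:* See Appendix C.

A low-voltage output has zero residual, so a mismatch test does not detect it.

## V. Test Case

### A. Settings

A source of voltage $u$ feeds a load $d$ through a unit resistance. Then

$$h=x^2-ux+d,\qquad m=u^2/4-d,\qquad \chi=u/2+\sqrt m.$$

Take $\mathcal P=[0.9,1.1]\times[0,0.4]$ and $p_0=(1,0.24)$. Draw independent increments uniformly from $[-\delta/2,\delta/2]^2$, and clip the result to $\mathcal P$. Assumptions 1–3 hold with $\nu=0.1$, $p^*=(1,1/4)$ and $v=(2,1)$.

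In the variable $y_t=z_t-u_t/2$, the operator $F$ is exactly

$$y_{t+1}=\frac{y_t^2+\mu_{t+1}-(u_{t+1}-u_t)^2/4}{2y_t}. \tag{4}$$

### B. Results

The following deterministic sequence, evaluated with (4), shows the mechanism behind Theorem 2.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $u_t$ | 1 | 1 | 1.01 | 1.01 | 1.01 | 1.01 |
| $\mu_t$ | $10^{-2}$ | $10^{-6}$ | $10^{-6}$ | $10^{-2}$ | $10^{-2}$ | $10^{-2}$ |
| True $y$ | 0.1 | 0.001 | 0.001 | 0.1 | 0.1 | 0.1 |
| $F$ | 0.1 | 0.050 | 0.025 | 0.214 | 0.130 | 0.104 |
| Converged | 0.1 | 0.001 | −0.001 | −0.1 | −0.1 | −0.1 |

The converged solver follows the grid to the nose, crosses it at $t=2$, and stays on the wrong branch after the load recedes. The single-iteration solver lags behind, never crosses, and recovers.

## VI. Conclusions and Outlook

Under Assumptions 1 and 2, a fixed-budget solver tracks the grid until it collapses, except with superpolynomially small probability. Its lag protects it near the fold, and Theorem 2 quantifies the cost of removing that lag.

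The results are asymptotic, and we have not evaluated the grid-dependent constants on realistic feeders. Assumption 2 is a hypothesis on the input of the solver. Deriving it for the closed loop of [1], whose Kalman gain depends on the inverse Jacobian, is left open, as are singularities other than folds.

## References

[1] M. Picallo, D. Liao-McPherson, S. Bolognani and F. Dörfler, "Cross-layer design for real-time grid operation: Estimation, optimization and power flow," arXiv:2109.13842, 2021.

[2] M. Picallo, S. Bolognani and F. Dörfler, "Sensitivity conditioning: Beyond singular perturbation for control design on multiple time scales," *IEEE Trans. Autom. Control*, 2023.

[3] V. M. Zavala and M. Anitescu, "Real-time nonlinear optimization as a generalized equation," *SIAM J. Control Optim.*, vol. 48, 2010.

[4] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus and A. Ribeiro, "A class of prediction-correction methods for time-varying convex optimization," arXiv:1509.05196, 2015.

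[5] A. Lesage-Landry, J. A. Taylor and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

[6] G. W. Reddien, "On Newton's method for singular problems," *SIAM J. Numer. Anal.*, vol. 15, 1978.

[7] A. Griewank, "Starlike domains of convergence for Newton's method at singularities," *Numer. Math.*, vol. 35, 1980.

[8] D. W. Decker and C. T. Kelley, "Expanded convergence domains for Newton's method at nearly singular roots," *SIAM J. Sci. Stat. Comput.*, vol. 6, 1985.

[9] S. Bose, H. Hilmarsson and D. Suri, "Newton's Lantern: A reinforcement learning framework for finetuning AC power flow warm start models," arXiv:2605.11102, 2026.

[10] D. J. Bates, A. J. Sommese and C. W. Wampler, "Multiprecision path tracking," arXiv:math/0605105, 2006.

[11] S. Telen, M. Van Barel and J. Verschelde, "A robust numerical path tracking algorithm for polynomial homotopy continuation," arXiv:1909.04984, 2019.

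[12] A. Borisevich, "Tracking through decoupling singularities: A singularity-robust homotopy-continuation extension of feedback linearization," arXiv:2607.10436, 2026.

[13] T. Jin, A. Subramanyam and D. A. Maldonado, "Computing rare probabilities of voltage collapse," arXiv:2604.03807, 2026.

[14] N. G. de Bruijn, "On Mahler's partition problem," *Indag. Math.*, vol. 10, 1948.

[15] T. Dunker, M. A. Lifshits and W. Linde, "Small deviation probabilities of sums of independent random variables," in *High Dimensional Probability*, Birkhäuser, 1998.

[16] I. Dobson, "Observations on the geometry of saddle node bifurcation and voltage collapse in electrical power systems," *IEEE Trans. Circuits Syst. I*, vol. 39, 1992.

[17] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

## Appendix A. The Solver in a Fold Coordinate

The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. In Appendices A and B they depend only on the grid and the solver.

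Write $w=(x,p)$, $H(w)=(h(w),p)$ and $g=\det DH=\det\nabla_xh$. Let $\Gamma=\{(\chi(p),p):p\in\mathcal S\}$.

**Lemma 1.** *There are a compact neighborhood $\mathcal N$ of $\Gamma$, a smooth function $y$ near $\mathcal N$, and a smooth function $M$ near $\{0\}\times\mathcal S$, such that:*

*(a) $M(0,p)=m(p)$. On $\mathcal N$, $y^2=M\circ H$ and $y$ has the sign of $g$.*

*(b) The map $G=(H,y)$ satisfies $\|w-\tilde w\|\le C\|G(w)-G(\tilde w)\|$ and $\|\Delta\|\le C\|DG(w)\Delta\|$ for all $w,\tilde w\in\mathcal N$ and all $\Delta$.*

*Proof.* At a fold, $\ker DH$ is spanned by $(v_r,0)$. The derivative of $g$ along this vector is a nonzero multiple of $v_l^T\nabla^2_{xx}h[v_r,v_r]$. Under these conditions, Whitney's normal form [17, Ch. III, §4] gives smooth local coordinates on source and target in which $H(\xi)=(\xi_1^2,\xi_2,\xi_3,\dots)$. The first target coordinate $M_i$ thus satisfies $M_i\circ H=c_ig^2$, with $c_i$ smooth and positive.

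At the fold, $DM_i\,DH=0$, so $DM_i$ is a nonzero multiple of $(v_l^T,-v_l^T\nabla_ph)$. Hence $M_i(0,\cdot)$ has nonzero gradient. Like $m$, it is nonnegative exactly where (1) is locally solvable. The ratio $m/M_i(0,\cdot)$ therefore extends to a smooth positive function of $p$. After multiplying $M_i$ by it, we have $M_i(0,p)=m(p)$. Near a regular point of $\Gamma$, take $M_i(\cdot,p)=m(p)$ and $c_i=m/g^2$.

Choose a finite partition of unity $\phi_i(p)$ near $\mathcal S$ with small supports. Since $\chi$ is continuous,

$$M=\sum_i\phi_iM_i,\qquad y=g\,\Big(\sum_i\phi_ic_i\Big)^{1/2}$$

are defined near $\{0\}\times\mathcal S$ and $\Gamma$, respectively, and satisfy (a). Both $G$ and $DG$ are injective on the compact set $\Gamma$. So $G$ embeds a neighborhood of $\Gamma$, which gives (b). ∎

In particular, $y=\sqrt{m(p)}$ at $\chi(p)$, and $y=-\sqrt{m(p)}$ at $\chi^-(p)$.

Consider a substep (2) from $w=(x,\pi)\in\mathcal N$, with $y(w)\neq0$, to $w'=w+\Delta$. Primes denote values at $w'$. Put

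$$y=y(w),\quad m=m(\pi),\quad r=\|h(w)\|,\quad \lambda=y^2-m,\quad W=y^2-\theta m,$$

and $a=Dy(w)\Delta$, $b=y+a$. The substep has *span* $s$ if $\pi$ and $\pi'$ lie on a segment of length at most $s$ with endpoints in $\mathcal S$. In that case $m,m'\ge-Cs^2$.

By (2), $DH(w)\Delta=(-\kappa h(w),\pi'-\pi)$. Lemma 1(b) gives

$$\|\Delta\|\le C(|a|+r+s). \tag{5}$$

Now differentiate $y^2=M\circ H$ along $\Delta$. Using $DM(H(w))=DM(0,\pi)+O(r)$ and $\lambda=DM(0,\pi)(h(w),0)+O(r^2)$, we get

$$2ya=\nabla m(\pi)^T(\pi'-\pi)-\kappa\lambda+O(r^2+rs)=m'-m-\kappa\lambda+E, \tag{6}$$

where $E=O(r^2+s^2)$. If the segment $[w,w']$ lies in $\mathcal N$, Taylor's theorem also gives

$$r'\le(1-\kappa)r+C\|\Delta\|^2,\qquad y'=b+O(\|\Delta\|^2). \tag{7}$$

Given constants $A,B,B'$, call $w\in\mathcal N$ *$\beta$-safe* if

$$y>0,\qquad r\le AW,\qquad |\lambda|\le B\beta^2,\qquad r\le B'\beta^2.$$

A high-voltage solution with positive margin is $\beta$-safe for all $\beta$.

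**Lemma 2.** *There are $B,B'$ such that for every sufficiently large $A$ there is $\beta_0\in(0,1)$ with the following property. Let $\beta\le\beta_0$, let $w$ be $\beta$-safe, and let the substep have span $s\le\beta y$. Then $w'$ is $\beta\sqrt{1-\kappa/4}$-safe, and:*

*(a) $y'\ge\max(y/4,\,b/2)$ and $y'=b(1+O(b))$, where*

$$b=\theta y+\frac{m'-(1-\kappa)m+O(y^4+s^2)}{2y}.$$

*(b) $W'(1+C\sqrt{W'})\ge\theta^2W+\theta(1-\theta)^2m-Cs^2$.*

*(c) If $\pi\in\mathcal S$, then $\|x-\chi(\pi)\|\le C_0\beta$.*

*The same holds with $(-y,\chi^-)$ in place of $(y,\chi)$ when the endpoints of the segment have sufficiently small margin.*

*Proof.* Until the last step, the constants do not depend on $A,B,B'$. The symbol $o(\cdot)$ refers to $\beta\to0$ with $A,B,B'$ fixed. Since $y$ is bounded, $s\le C\beta$.

*Location of $w$.* Let $p\in\mathcal S$ be an endpoint of the segment. We have $|y-\sqrt{m(p)}|\le|y^2-m(p)|^{1/2}$, so Lemma 1(b) yields

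$$\|w-(\chi(p),p)\|\le C\big(r+s+\sqrt{|\lambda|+s}\big)=o(1). \tag{8}$$

*Size of the step.* From $W\ge0$ and $m\ge-Cs^2$ we obtain

$$-\kappa y^2\le\lambda\le\tfrac54y^2,\qquad W\le2y^2.$$

Multiplying the two bounds on $r$ gives $r^2\le2AB'\beta^2y^2$. Hence $r^2+s^2=o(\beta)y^2$. Also $r^2+s^2\le C\beta^2$, because $r^2\le B'^2\beta^4$. By (6) and $\kappa(1-\kappa)\le1/4$,

$$2yb=y^2+m'+(1-\kappa)\lambda+E\ge(\tfrac34-o(1))y^2.$$

Thus $b\ge y/3$ and $|a|\le2b$. Equation (6) also gives $|a|\le\kappa|\lambda|/(2y)+C\beta$, and therefore

$$a^2\le\tfrac58\kappa|\lambda|+C\beta^2,\qquad ya^2\le|\lambda|^{3/2}+C\beta^2. \tag{9}$$

Both $|\lambda|^{3/2}$ and $|a|^3$ are $o(\beta^2)$. With (5) and $b\le y+|a|$, we conclude that

$$\|\Delta\|\le Cb,\qquad\|\Delta\|^2\le C(B+1)\beta^2,\qquad b\|\Delta\|^2\le C\beta^2. \tag{10}$$

By (8) and (10), the segment $[w,w']$ lies in $\mathcal N$. Then (7) gives $y'=b(1+o(1))\ge\max(y/4,b/2)$ and $y'^2=b^2+O(b\|\Delta\|^2)$.

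*Invariance.* Eliminating $m'$ with (6), and using $\theta^2-(1-\kappa)=(1-\theta)^2$, gives

$$\lambda'=(1-\kappa)\lambda+a^2+E+O(b\|\Delta\|^2), \tag{11}$$

$$W'=(1-\kappa)W+(1-\theta)^2y^2+(b-\theta y)^2+\theta E+O(b\|\Delta\|^2). \tag{12}$$

We now choose the three constants in turn.

- By (9)–(11), $|\lambda'|\le(1-\frac38\kappa)B\beta^2+C\beta^2$. This is at most $(1-\kappa/4)B\beta^2$ for large $B$.
- By (7) and (10), $r'\le(1-\kappa)B'\beta^2+C(B+1)\beta^2$. This is at most $(1-\kappa/4)B'\beta^2$ for large $B'$.
- The two squares in (12) sum to at least $cb^2$, and the error terms are $o(1)b^2$. So $W'\ge(1-\kappa)W+cb^2$, while $r'\le(1-\kappa)AW+Cb^2$. Hence $r'\le AW'$ for all large $A$.

*Conclusion.* Fix $A,B,B'$. Then $r\le2Ay^2$, so $E=O(y^4+s^2)$, and (a) follows from (6), (7) and (10). For (b), use (12), the identity

$$(1-\kappa)W+(1-\theta)^2y^2=\theta^2W+\theta(1-\theta)^2m,$$

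and the bound $y^4+b\|\Delta\|^2\le Cb^3\le CW'^{3/2}$. Part (c) is (8) with $p=\pi$ and $s=0$.

The solution $\chi$ was used only in (8). For small margins, $(\chi^-(p),p)$ also lies well inside $\mathcal N$, so the same proof applies to $(-y,\chi^-)$. ∎

## Appendix B. Proof of Proposition 1

For small $c$, all waypoints have margin at least $\varepsilon-C\delta^2\ge\varepsilon/2$. A safe state at such a waypoint has $y^2\ge\theta m\ge\varepsilon/4$. With $\beta=2\delta/\sqrt\varepsilon$, every span is therefore at most $\beta y$. By Lemma 2 and induction, all states are $\beta$-safe. Part (c) gives the error bound.

For the converged solver, all iterations after the first have span zero. Lemma 2 then applies with geometrically decreasing $\beta$, and (c) gives convergence to $\chi(p_t)$. ∎

## Appendix C. Proofs of Theorems 1 and 2

Constants may now also depend on $\nu$ and $p_0$. Taking $L_0$ large makes $\delta$ small. We write $y_j,m_j,W_j$ for the values at $w_j$, and $Y_t=y_{Nt}$.

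Fix any $C'$. If $t<\tau$ and $\mu_t\le C'\delta$, then $k_0=\lceil2C'/\nu\rceil$ successive decrements in $[\nu\delta/2,\nu\delta]$ force a collapse. Each has conditional probability at least $\nu^2/2$. Hence

$$\sum_t\mathbb P(t<\tau,\ \mu_t\le C'\delta)\le C\sum_t\mathbb P(t<\tau\le t+k_0)\le Cq. \tag{13}$$

### A. Theorem 1: Upper bound

Let $\beta\le\beta_0$, with $\Lambda=\ln(\beta^2/\delta)$ large. Let $J$ be the first index $j\le N(\tau-1)$ with $y_j<\delta/\beta$, and let $J=\infty$ if there is none. By Lemma 2, all states with $j\le\min(J,N(\tau-1))$ are defined and $\beta$-safe. We claim that

$$\mathbb P(J<\infty)\le q\,e^{-\Phi(\Lambda)+C\Lambda}. \tag{14}$$

Suppose $J<\infty$. Put $V_j=W_j+C_1\delta^2$ and $m_j^+=\max(m_j,0)$. For large $C_1$, Lemma 2(b) gives

$$\theta^2V_j+c\,m_j^+\le V_{j+1}\big(1+C\sqrt{V_{j+1}}\big)\qquad(j<J). \tag{15}$$

Moreover, $V_J\le C\delta^2/\beta^2=C\delta e^{-\Lambda}$.

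Let $n=\lfloor\Lambda/\ell\rfloor$, $n'=(n+1)N$ and $\gamma=1+C\delta^{1/4}$. Then $\theta^{-2n'}\le e^{\Lambda+\ell}$. Also $\gamma^{n'}\le2$, because $n'=O(\ln(1/\delta))$. Backward induction with (15) shows that

$$V_{J-i}\le\gamma^i\theta^{-2i}V_J\le C\delta\le\sqrt\delta\qquad\text{for } i\le\min(n',J).$$

Since $V_0\ge(1-\theta)m(p_0)>\sqrt\delta$, we must have $J>n'$. Unrolling (15) now gives

$$\sum_{i=1}^{n'}\theta^{2(i-1)}m^+_{J-i}\le C\delta e^{-\Lambda}.$$

Keep only the indices that are multiples of $N$, and set $t=\lfloor(J-1)/N\rfloor-n$. Then $t+n<\tau$ and

$$\sum_{k=0}^{n}e^{\ell k}\mu_{t+k}\le C_2\delta. \tag{16}$$

For a fixed $t$, this event requires $\mu_t\le C_2\delta$. It also requires $(\mu_{t+k}/\delta)_{k=1}^n$ to lie in the simplex $\{\xi>0:\sum_ke^{\ell k}\xi_k\le C_2\}$. By Assumption 2, the conditional probability of the latter is at most $\nu^{-n}$ times the volume of the simplex, that is,

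$$\frac{(C_2/\nu)^n\,e^{-\ell n(n+1)/2}}{n!}=e^{-\Phi(\Lambda)+O(\Lambda)}.$$

Summing over $t$ with (13) proves (14).

Now take $\beta=\rho/C_0$. If $J=\infty$, then $\mathcal E\le\rho$ by Lemma 2(c). Since $\Lambda=L+O(1)$, we have $\Phi(\Lambda)=\Phi(L)+O(L)$. This proves the upper bound.

### B. Theorem 1: Lower bound

We impose successive requirements on the samples after $T$ and multiply their conditional probabilities. By Assumption 2, if $t<\tau$, $\mu_t\le\nu\delta$ and $I\subset(0,\nu\delta]$ is an interval, then

$$\mathbb P(\mu_{t+1}\in I\mid\text{past})\ge\nu|I|/\delta. \tag{17}$$

*Approach.* We have $\mathbb P(T<\infty)\ge q$. On this event $T<\tau$, because $\mu_{T-1}>C_m\delta$.

Appendix B with $\varepsilon=C_m\delta$ shows that $w_{N(T-1)}$ is $C\sqrt\delta$-safe, with $Y_{T-1}\ge c\sqrt\delta$. Each substep reduces $y$ by a factor of at most 4. So for any bounded number of further samples before collapse, the states remain $C\sqrt\delta$-safe. Since $y^2=m+\lambda$, they satisfy $y\asymp\sqrt\delta$.

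While $\mu_t>\nu\delta$, require a decrement in $[\nu\delta/2,\nu\delta]$. With conditional probability at least $c$, we reach a sample $t_0$ with $0<\mu_{t_0}\le\nu\delta$ after boundedly many steps.

*Descent.* Let $s=\delta$, which bounds the spans, and let $K\ge1/\beta_0$ be a large constant. Fix a target $\underline y$ with

$$\underline y\ge4^{2N}Ks,\qquad \underline y\asymp\sqrt\delta\,e^{-L/2}.$$

From $t=t_0$ on, require

$$0<\mu_{t+1}\le Y_t^2/L, \tag{18}$$

and stop at the first sample $t_1$ with $Y_{t_1}\le\underline y$. Then $Y_{t_1}\ge4^{-N}\underline y$. In particular $y_j\ge Ks$ throughout, so Lemma 2 applies.

For the samples $t\to t+1$ with $t>t_0$, (18) and $y'\ge y/4$ show that both end margins are $O(y_j^2/L)$ at every substep $j$. The margins at the waypoints are then $O(y_j^2/L+s^2)$, and Lemma 2(a) gives

$$y_{j+1}=\theta y_j\big(1+O(1/L+s^2/y_j^2+y_j)\big). \tag{19}$$

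For large $K$ and $L_0$, this implies $y_{j+1}\le\frac{1+\theta}2y_j$. The descent therefore lasts $O(L)$ substeps, and the relative errors in (19) have a bounded sum. Hence

$$Y_{t_0+k}^2\asymp\delta e^{-\ell k},\qquad t_1-t_0\le L/\ell+C.$$

By (17), the descent has conditional probability at least

$$\prod_{0\le k\le L/\ell+C}\frac{c\,e^{-\ell k}}{L}=e^{-\Phi(L)-O(L)}. \tag{20}$$

*Overshoot.* Choose $\underline y=c_1\delta/\rho$, with $c_1$ small. This target is admissible if $\rho_0$ is small enough. Require $\mu_{t_1+1}\in[\nu\delta/2,\nu\delta]$, which has probability at least $\nu^2/2$. In this sample $y_j\ge4^{-2N}\underline y\ge K\delta$, so Lemma 2 still applies.

Any initial substeps with a stationary waypoint obey (19). At the first substep whose waypoint moves, we thus have $y\le\underline y$, $m\le C\underline y^2\le C\delta e^{-L}$ and $m'\ge c\delta$. Lemma 2(a) gives $y'\ge c\delta/\underline y$. Hence $Y_{t_1+1}\ge c\rho/c_1$, with $c$ independent of $c_1$.

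The exact solution has $y=\sqrt{\mu_{t_1+1}}\le\rho$. Since $y$ is Lipschitz on $\mathcal N$, the tracking error exceeds $\rho$ when $c_1$ is small. Together with (20), this proves the lower bound. ∎

### C. Theorem 2: Fixed-budget solvers

Losing the branch implies $J<\infty$ for $\beta=\beta_0$. So (14) gives the upper bound.

For the lower bound, scale $v$ to length $\nu/2$, and write $\omega=(p_{t+1}-p_t)/\delta$. Fix a small $\eta>0$ and $v_0\in\{0,v\}$. For $p_t$ near $p^*$ and small $\delta$, the map $\omega\mapsto(m(p_t+\delta\omega)-\mu_t)/\delta$ is $C^1$-close to $\nabla m(p^*)^T\omega$, which vanishes at $v_0$. Integrate along lines parallel to $\nabla m(p^*)$. Assumption 3 then gives $c_\eta>0$ such that

$$\mathbb P(\|\omega-v_0\|\le\eta,\ \mu_{t+1}\in I\mid\text{past})\ge c_\eta|I|/\delta \tag{21}$$

whenever $t<\tau$, $\mu_t\le c_\eta\delta$ and $I\subset(0,c_\eta\delta]$.

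With probability bounded below, $p_T$ lies in a small neighborhood of $p^*$ on which (21) is valid. The next $O(L)$ samples move $p_t$ by only $o(1)$. Repeat the approach and the descent, and from $t_0+1$ on require in addition that $\|\omega\|\le\eta$. We may then take $s=\eta\delta$ in (19), and $\underline y=4^{2N}K\eta\delta$. By (21), the bound (20) remains valid.

*Crossing.* In the next sample, require $\|\omega-v\|\le\eta$ and $0<\mu_{t_1+1}\le\eta\delta^2$. By (21), this has probability at least $c_\eta\eta\delta=e^{-O(L)}$. The constants in the rest of this step do not depend on $\eta$.

At the first substep whose waypoint moves, the state is safe and $y\asymp\eta\delta$. Thus $\mu_{t_1}$, $|\lambda|$ and $r$ are $O(\eta^2\delta^2)$. For some $\tilde p$ between the two samples,

$$\nabla m(p_{t_1})^T(p_{t_1+1}-p_{t_1})=\mu_{t_1+1}-\mu_{t_1}-\tfrac12\delta^2\omega^T\nabla^2m(\tilde p)\,\omega.$$

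For small $\eta$, the right side lies in $[-C\delta^2,-c\delta^2]$. The first equality in (6) then gives $-ya\asymp\delta^2$, so $-a\asymp\delta/\eta$.

Take $\eta$ small and then $\delta$ small. We have $|m'|\le C\delta^2$, $r\le a^2$ and $r+\delta\le|a|$. So (5) and (7) yield

$$2a\le y'\le a/2<0,\qquad W'\ge a^2/8,\qquad r'\le C_3a^2.$$

Here $C_3$ depends only on the constants in (5) and (7). We may therefore assume that $A\ge8C_3$ was chosen in Lemma 2. Since $\lambda'$ and $r'$ tend to zero with $\delta$, the state $w'$ is $\beta_0$-safe with respect to $-y$.

For small $\eta$ we also have $4^{-N}|y'|\ge\delta/\beta_0$. The last statement of Lemma 2 thus applies to the remaining substeps of the sample, and $Y_{t_1+1}<0$. As $t_1+1<\tau$, the branch is lost. ∎

### D. Theorem 2: The converged solver

Use Lemma 2 with $\kappa=1$. As in Appendix B, if the output at $t$ is $\chi(p_t)$, $\mu_t\ge\delta^2/\beta_0^2$ and $t+1<\tau$, then the output at $t+1$ is $\chi(p_{t+1})$.

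A failure thus requires a margin in $(0,\delta^2/\beta_0^2)$ before the collapse. The preceding margin is then at most $2C_m\delta$. By the density bound and (13), this has probability at most $C\delta$.

For the lower bound, carry out the approach near $p^*$. Discard the event that a margin up to time $t_0$ is below $\delta^2/\beta_0^2$, which has probability $O(\delta)$. What remains has probability bounded below, and on it the output at $t_0$ is $\chi(p_{t_0})$.

Now require $\mu_{t_0+1}\in[\eta^2\delta^2,2\eta^2\delta^2]$. By (17), this has probability at least $\nu\eta^2\delta$. The solver returns $\chi(p_{t_0+1})$, where $y\asymp\eta\delta$.

Apply the crossing step to the next sample, at the cost of a further factor $c_\eta\eta\delta$. Its first iteration produces a state that is safe with respect to $-y$. All later iterations have span zero, so by Lemma 2 they converge to $\chi^-(p_{t_0+2})$. Since $t_0+2<\tau$ and $\eta$ is fixed, the total probability is at least $c\delta^2$. ∎
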